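# The Gibbs Sampler of a Stationary Time Series: A Uniqueness Threshold and Simulation from One Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replacement bootstrap resamples a time series by redrawing one symbol at a time from an estimate of its conditional distribution given the others. Its original guarantee concerns one replacement, whereas the method makes a number of replacements proportional to the sample length $n$. We analyse the iterated procedure for stationary processes over a finite alphabet. With the true finite-sample conditional distributions, it always converges to a reversible Gibbs sampler on infinite sequences. This is the only Gibbs sampler preserving the process if the entropy of a symbol given $k$ neighbours on each side is within $O(1/k)$ of its limit. The exponent is sharp: for every $\alpha<1$, some ergodic process with rate $O(k^{-\alpha})$ has two different reversible Gibbs samplers. Accurate single replacements therefore need not produce an accurate bootstrap. Nevertheless, an explicit algorithm reproduces the ideal bootstrap from one sample of any stationary process, in the following sense. After $O(n)$ replacements, the conditional law given the data of a fixed-length window of its output is asymptotically correct, on average over positions.**

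## I. Introduction

Resampling a strongly dependent time series is difficult because one sequence says little about the joint distribution of its $n$ symbols. Sani, Lazaric and Ryabko [13] proposed to avoid estimating that distribution. Their *replacement bootstrap* starts from the data and repeatedly redraws a random symbol from an estimate of its conditional distribution given the rest. It is thus a Gibbs sampler with estimated updates.

With the true conditional distributions, the output would have exactly the law of the data. The bootstrap mean of any statistic would then be unbiased, with variance no larger than that of the statistic itself. We call this procedure the *ideal bootstrap*.

The theorem in [13] concerns a single replacement, while the experiments there use $0.75n$ and $3.5n$ of them. It leaves open whether *accurate replacements add up to an accurate bootstrap*. One wrongly redrawn symbol may alter the conditional distribution of every other symbol, so errors can spread. Behind this lies a question about the model itself: do the two-sided conditional distributions of a stationary process define one dynamics, or several?

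We answer both questions for finite alphabets, with no mixing, positivity or continuity assumption. Let $\varepsilon_k$ be the gap between the entropy of a symbol given $k$ neighbours on each side and its entropy given all other symbols.

* The ideal bootstrap has a limiting dynamics for every stationary process.
* If $\varepsilon_k=O(1/k)$, no other Gibbs sampler preserves the process. For every $\alpha<1$, uniqueness can fail with $\varepsilon_k=O(k^{-\alpha})$.
* One algorithm imitates the ideal bootstrap for all stationary processes, on both sides of this threshold.

The last guarantee is conditional on the data. It covers $O(n)$ replacements and windows of fixed length, averaged over positions.

**Prior work.** Classical guarantees for block resampling assume mixing [9]. Generating an independent sample that is close in Ornstein's distance is impossible for general ergodic processes [11]. The two-sided entropy is also known as erasure entropy [15].

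For infinite spin systems, Liggett's theorem gives a unique dynamics when the influences of other sites on an update rate are summable [10]. Uniqueness under other conditions on the rates, and its failure, are studied in [3, 4, 6]. We know of no earlier example of two reversible Gibbs samplers for one shift-invariant measure, nor of an entropy threshold for uniqueness.

Several of our tools are borrowed. The two samplers below are the minimal and maximal extensions of Dirichlet form theory, and their existence is an instance of monotone convergence of forms [14]. Proving uniqueness through finite-dimensional approximations is standard for diffusions [2, 12]. The use of Hellinger distance parallels the square-summability theorem for $g$-measures [8]. Our example combines exceptional times, as in dynamical percolation [5], with the constraint of the East model [1, 7].

## II. Preliminaries

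Let $\boldsymbol X=(X_i)_{i\in\mathbb Z}$ have distribution $P$. The data are $\boldsymbol X_n=(X_1,\dots,X_n)$. We write $\boldsymbol X_{s:t}=(X_s,\dots,X_t)$ and $\boldsymbol X_{\ne i}=(X_j)_{j\ne i}$.

**Assumption 1.** *The process $P$ is stationary, over a finite alphabet $A$ with $|A|\ge2$.*

Ergodicity is not required. The norms of $L^2(P)$ and $L^1(P)$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $|p-p'|$ is the $\ell^1$ distance between distributions. A function is *local* if it depends on finitely many symbols. The letter $\Lambda$ denotes a finite interval.

For $i\in\Lambda$, the replacement distributions are
$$\gamma_i^\Lambda(a|\boldsymbol x)=P(X_i=a\mid X_j=x_j,\ j\in\Lambda\setminus\{i\}),\qquad \gamma_i(a|\boldsymbol X)=P(X_i=a\mid \boldsymbol X_{\ne i}).$$
The first is taken uniform when its condition has probability zero. Let $\Gamma_i^\Lambda$ and $\Gamma_i$ be the operators that average coordinate $i$ with these weights. They are conditional expectations, hence orthogonal projections. Put
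$$L_\Lambda=\sum_{i\in\Lambda}(\Gamma_i^\Lambda-I),\qquad L=\sum_{i\in\mathbb Z}(\Gamma_i-I).$$
Here $L_\Lambda$ acts on functions on $A^\Lambda$, and $L$ acts on local functions.

**Definition 1.** *A Gibbs sampler for $P$ is a strongly continuous semigroup of $P$-preserving Markov operators on $L^2(P)$ whose generator agrees with $L$ on local functions. It is reversible if these operators are self-adjoint.*

Following [13], let $h_{k,k}=H(X_0|\boldsymbol X_{-k:-1},\boldsymbol X_{1:k})$ and $h_{\infty\times\infty}=H(X_0|\boldsymbol X_{\ne0})$, in nats. Then
$$\varepsilon_k=h_{k,k}-h_{\infty\times\infty}$$
decreases to zero, by martingale convergence.

## III. Replacement Schemes

A *replacement scheme* starts, for each $n$, from $\boldsymbol Z^0=\boldsymbol X_n$. To obtain $\boldsymbol Z^{r+1}$ from $\boldsymbol Z^r$, it picks a fresh uniform position $i\in[1,n]$ and redraws that symbol from a distribution $\hat\gamma_{r,i}$. These distributions may depend on the data, on earlier steps and on auxiliary randomness.

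The ideal bootstrap $\boldsymbol Y^0,\boldsymbol Y^1,\dots$ is the scheme that uses $\gamma_i^{[1,n]}(\cdot|\boldsymbol Y^r)$. Its transition operator is $I+L_{[1,n]}/n$.

**Definition 2.** *A scheme is faithful for $P$ if, for all $m\in\mathbb N$ and $t>0$,*
$$\lim_{n\to\infty}\ \max_{R\le tn}\ \frac1n\sum_{i=0}^{n-m}\mathbb E\,\Big|\mathrm{Law}(\boldsymbol Z^R_{i+1:i+m}|\boldsymbol X_n)-\mathrm{Law}(\boldsymbol Y^R_{i+1:i+m}|\boldsymbol X_n)\Big|=0 .$$

Returning the data unchanged gives the right output distribution, but is in general not faithful. Faithfulness also requires the right dependence between input and output. For example, consider a score
$$\frac1n\sum_i g_{n,i}(\boldsymbol X_n,\boldsymbol Z^R_{i+1:i+m}),\qquad 0\le g_{n,i}\le1 .$$
It may be the average payoff, on the bootstrap sequence, of a trading rule with bounded look-back that was tuned on the data in any way. A faithful scheme asymptotically gives every such score its ideal bootstrap mean.

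The next definition asks that a single-replacement guarantee hold throughout the run.

**Definition 3.** *Let $i$ be uniform on $[k+1,n-k]$ and independent of the run. A scheme is stepwise consistent for $P$ if, for every $t>0$:*

*(a) for each $k$, the law of $\boldsymbol Z^r_{i-k:i+k}$ tends to that of $\boldsymbol X_{-k:k}$ as $n\to\infty$, uniformly in $r\le tn$;*

*(b)* $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\max_{r\le tn}\mathbb E\,\big|\hat\gamma_{r,i}-\gamma_i^{[i-k,i+k]}(\cdot|\boldsymbol Z^r)\big|=0$.

Our algorithm, Tile-Boot, is given in Fig. 1. For a fixed alphabet it takes $O((n+R)\log n)$ arithmetic operations.

> INPUT: sequence $\boldsymbol X_n$, number of replacements $R$
>
> 1. Set $k=\max\{1,\lfloor\frac14\log_{|A|}n\rfloor\}$ and $B=\lfloor n/k\rfloor$. Cut $[1,kB]$ into $B$ tiles of length $k$.
> 2. For $\boldsymbol w\in A^k$, let $\nu(\boldsymbol w)$ count the tiles on which $\boldsymbol X_n$ reads $\boldsymbol w$. Set $\tilde\mu(\boldsymbol w)\propto\nu(\boldsymbol w)+n^{2/3}$.
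> 3. Repeat $R$ times: pick $i$ uniformly in $[1,n]$. If $i$ lies in a tile, redraw its symbol from $\tilde\mu$ conditioned on the other current symbols of that tile.
>
> OUTPUT: the current sequence

Fig. 1. The Tile-Boot algorithm.

The added count $n^{2/3}$ is much larger than the constant customary in prediction. It makes the squared influences of all $n$ data symbols on the fitted sampler sum to $o(1)$, which is what the proof needs.

## IV. Theoretical Guarantees

Assumption 1 is in force throughout. The operator $e^{tL_{[1,n]}}$ describes the ideal bootstrap after a Poisson number of replacements with mean $tn$.

**Theorem 1.** *There is a reversible Gibbs sampler $(T_t)$ for $P$ such that $e^{tL_\Lambda}f\to T_tf$ in $L^2(P)$ as $\Lambda\uparrow\mathbb Z$, for all local $f$ and all $t\ge0$.*

**Theorem 2.** *(i) If $\varepsilon_k=O(1/k)$, then $(T_t)$ is the only Gibbs sampler for $P$, and every scheme that is stepwise consistent for $P$ is faithful for $P$.*

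*(ii) For every $\alpha<1$ there is a stationary ergodic $P$ on four letters, with $\varepsilon_k=O(k^{-\alpha})$, that has two different reversible Gibbs samplers. For this $P$ some stepwise consistent scheme is not faithful, although each of its sequences $\boldsymbol Z^r$ has exactly the law of $\boldsymbol X_n$.*

**Theorem 3.** *Tile-Boot is faithful for every stationary $P$.*

Thus the condition $\varepsilon_k=O(k^{-\alpha})$ guarantees uniqueness exactly when $\alpha\ge1$. To compare this with conditions on rates, suppose that $\gamma_0$ is bounded away from zero and changes by at most $v_k$ when symbols outside $[-k,k]$ are changed. Bounding KL divergence by $\chi^2$ divergence gives $\varepsilon_k=O(v_k^2)$. So $v_k=O(k^{-1/2})$ suffices for part (i).

By part (ii), Theorem 3 cannot follow from stepwise consistency alone. Its proof uses a variational principle for the whole run, in which the price of not knowing $P$ is $O(n^{-1/12}\log^2n)$ uniformly in $P$. Only the error from cutting the sequence into tiles has no uniform rate in our bound.

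The results have limits. Faithfulness does not control fluctuations of order $\sqrt n$, so it gives no guarantee for the maximum drawdown at that scale. We do not analyse the particular estimator used in [13]. The example in part (ii) has some zero replacement probabilities, and we leave open whether uniqueness can fail when they are positive and continuous.

## V. A Process with Two Gibbs Samplers

Fix an integer $b\ge20$. Let $\theta$ be a $b$-adic integer with independent uniform digits, and give site $i$ the *address* $\theta+i$. The symbols are pairs $X_i=(c_i,y_i)\in\{0,1\}^2$.

**The tree.** Let $c_i$ be the parity of the number of trailing zeros of the address. A *vertex* of level $j\ge1$ is an interval of $b^j$ sites that starts at an address divisible by $b^j$. Its *parent* is the vertex of level $j+1$ containing it.

**The displays.** Each vertex $w$ receives three independent fair *labels*: a sign $\sigma_w\in\{\pm1\}$ and bits $\pi_w,\eta_w$. If $w'$ is its parent, the *offset* of $w$ is $\sigma_w\sigma_{w'}$.

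* If $\pi_w=1$, the vertex is *parked* and shows only its offset.
* If $\pi_w=0$, it shows its sign. It shows its offset as well if, in addition, $\pi_{w'}=0$ and $\eta_w=1$.

The display is recorded in four binary *flags*: sign $+$ shown, sign $-$ shown, offset $+$ shown, offset $-$ shown.

**The storage.** Read the address of site $i$ from its lowest digit. Suppose the first digit that is at least $4$ is the $j$th one, and has value $d$. If $d\ge20$, the site is idle and $y_i=0$. Otherwise it *serves* flag number $\lfloor d/4\rfloor$ of the level-$j$ vertex containing it. Each flag of level $j$ is then served by $4^j$ sites. Their bits $y_i$ are uniform subject to their parity being the flag, independently for different flags.

Every sign can be decoded: climb to the first unparked vertex and multiply its sign by the offsets passed. No single replacement with the distributions $\gamma_i$ changes a decoded sign.

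However, a flag of level $j$ is updated at rate $4^j$, while $j$ successive ancestors are all parked with probability $2^{-j}$. This suggests that there are exceptional times at which all ancestors are parked, so that the sign is stored at infinity. One Gibbs sampler brings the same sign back, and the other forgets it. Appendix C gives the proof.

## Appendix A. The Variational Principle and Proof of Theorem 1

For a function $g$ on $A^\Lambda$, put $e_i^\Lambda(g)=\|g-\Gamma_i^\Lambda g\|^2$ and $\mathcal E_\Lambda(g)=\sum_{i\in\Lambda}e_i^\Lambda(g)=-\langle g,L_\Lambda g\rangle$. Define $e_i$ and $\mathcal E$ in the same way from $\Gamma_i$. By the projection property,
$$e_i^\Lambda(g)=\min\big\{\|g-h\|^2:\ h\text{ is a function of }(X_j)_{j\in\Lambda\setminus\{i\}}\big\}.\tag{1}$$
Hence $\mathcal E(g)\le\mathcal E_{\Lambda'}(g)\le\mathcal E_\Lambda(g)$ whenever $\Lambda\subset\Lambda'$.

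Fix an integer $\lambda\ge1$ and a local $f$, and let $\Lambda$ contain the sites on which $f$ depends. The quadratic functional
$$J_\Lambda(g)=\lambda\|g-f\|^2+\mathcal E_\Lambda(g)$$
is minimized by
$$u_\Lambda=\lambda(\lambda-L_\Lambda)^{-1}f=\int_0^\infty\lambda e^{-\lambda t}e^{tL_\Lambda}f\,dt .$$
If $0\le f\le1$, then $0\le u_\Lambda\le1$. Writing $V_\Lambda$ for the minimum, we have
$$J_\Lambda(g)=V_\Lambda+\lambda\|g-u_\Lambda\|^2+\mathcal E_\Lambda(g-u_\Lambda).\tag{2}$$
For $\Lambda\subset\Lambda'$ we have $J_{\Lambda'}(u_\Lambda)\le V_\Lambda$, so (2) gives
$$\lambda\|u_\Lambda-u_{\Lambda'}\|^2+\mathcal E_{\Lambda'}(u_\Lambda-u_{\Lambda'})\le V_\Lambda-V_{\Lambda'}.\tag{3}$$
Thus $V_\Lambda$ decreases to a limit $V_\infty\ge0$, and $u_\Lambda$ converges in $L^2(P)$. By stationarity, shifting $f$ does not change $V_\infty$.

**Lemma 1.** *Let $F_n$ be uniformly bounded and uniformly Lipschitz maps from $[0,\infty)$ into Banach spaces. If $\|\int_0^\infty e^{-\lambda t}F_n(t)\,dt\|\to0$ for every integer $\lambda\ge1$, then $\|F_n\|\to0$ uniformly on bounded intervals.*

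*Proof.* The functions $e^{-\lambda t}$ span a dense subspace of $L^1(0,\infty)$, by the substitution $x=e^{-t}$ and Weierstrass' theorem. So the average of $F_n$ over any fixed interval tends to zero. Cover a bounded interval by finitely many short ones and use the Lipschitz bound. □

*Proof of Theorem 1.* For local $f$, the norm $\|L_\Lambda f\|$ is bounded in $\Lambda$. Apply Lemma 1 to $e^{tL_{\Lambda_n}}f-e^{tL_{\Lambda_n'}}f$, for any two sequences of intervals tending to $\mathbb Z$. This shows that $e^{tL_\Lambda}f$ converges.

The operators $g\mapsto e^{tL_\Lambda}\mathbb E[g|(X_j)_{j\in\Lambda}]$ are self-adjoint Markov contractions and obey the semigroup law. They converge strongly, so their limits $T_t$ have the same properties. Martingale convergence gives $L_\Lambda f\to Lf$. Passing to the limit in $e^{tL_\Lambda}f-f=\int_0^te^{sL_\Lambda}L_\Lambda f\,ds$ yields $T_tf-f=\int_0^tT_sLf\,ds$. This proves strong continuity and identifies the generator on local functions. □

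We also need a criterion for faithfulness. For $f:A^m\to[0,1]$, write $f_i(\boldsymbol x)=f(\boldsymbol x_{i+1:i+m})$, and let $u_{n,i}$ be the function $u_{[1,n]}$ associated with $f_i$. Let $\tau$ be independent of everything else, with
$$\Pr(\tau=r)=\frac{\lambda}{n+\lambda}\Big(\frac n{n+\lambda}\Big)^r,\qquad r\ge0.$$

**Lemma 2.** *A scheme is faithful if, for all $m$, $f$ and $\lambda$,*
$$\frac1n\sum_{i=0}^{n-m}\big\|\mathbb E[f_i(\boldsymbol Z^\tau)|\boldsymbol X_n]-u_{n,i}\big\|_1\to0.\tag{4}$$

*Proof.* Let $N_t$ be an independent Poisson process of rate $n$. A step touches a given window with probability $m/n$. So for any scheme, the function $t\mapsto\mathbb E[f_i(\boldsymbol Z^{N_t})|\boldsymbol X_n]$ is $m$-Lipschitz. At $t=R/n$ it is within $m\sqrt R/n$ of $\mathbb E[f_i(\boldsymbol Z^R)|\boldsymbol X_n]$.

Its integral against $\lambda e^{-\lambda t}$ is $\mathbb E[f_i(\boldsymbol Z^\tau)|\boldsymbol X_n]$, which equals $u_{n,i}$ for the ideal bootstrap. Apply Lemma 1 to the difference between the two schemes, in the $L^1$ space of the data and a uniform position. Then sum over the indicators $f$ of words. □

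## Appendix B. Proof of Theorem 2(i)

**Lemma 3.** *Let $\varepsilon_k=O(1/k)$ and $0\le f\le1$. Then $\|(L-L_\Lambda)u_\Lambda\|_1\to0$ along some sequence $\Lambda\uparrow\mathbb Z$.*

*Proof.* Take $\Lambda=[-N,N]$, and write $u=u_\Lambda$ and $V_N=V_\Lambda$. Fix $i\in\Lambda$. Let $d_a$ be the value of $u-\Gamma_i^\Lambda u$ when $X_i$ is set to $a$. Then
$$(\Gamma_i-\Gamma_i^\Lambda)u=\sum_a\big(\gamma_i(a)-\gamma_i^\Lambda(a)\big)d_a,\qquad \mathbb E\sum_a\gamma_i(a)d_a^2=\mathbb E\sum_a\gamma_i^\Lambda(a)d_a^2=e_i^\Lambda(u).$$
Squared Hellinger distance is bounded by KL divergence, so
$$\mathbb E\sum_a\Big(\sqrt{\gamma_i(a)}-\sqrt{\gamma_i^\Lambda(a)}\Big)^2\le\mathbb E\,\mathrm{KL}(\gamma_i;\gamma_i^\Lambda)\le\varepsilon_{N-|i|}.$$
Factor $\gamma_i-\gamma_i^\Lambda$ as a difference of squares and apply Cauchy–Schwarz. Summing over $i$ gives
$$\|(L-L_\Lambda)u\|_1\le2\sum_{|i|\le N}\sqrt{\varepsilon_{N-|i|}\,e_i^\Lambda(u)}.\tag{5}$$

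Let $M<N$ be large enough for $u_{[-M,M]}$ to be defined. That function does not depend on the sites $|i|>M$, so (3) implies
$$\sum_{M<|i|\le N}e_i^\Lambda(u)\le V_M-V_N.$$
Take $N=2^r>2M$. Split (5) into the ranges $|i|\le M$, $M<|i|\le N/2$ and $N/2<|i|\le N$. Use $e_i^\Lambda(u)\le1$ on the first range and Cauchy–Schwarz on the others. The sum in (5) is at most
$$(2M+1)\sqrt{\varepsilon_{N-M}}+\sqrt{N\varepsilon_{N/2}\,(V_M-V_\infty)}+\Big(2(V_{N/2}-V_N)\sum_{0\le k<N/2}\varepsilon_k\Big)^{1/2}.$$

The square of the last term is $O\big(r(V_{2^{r-1}}-V_{2^r})\big)$. The differences $V_{2^{r-1}}-V_{2^r}$ are summable while $\sum1/r$ diverges, so this term tends to zero along a subsequence. The first term tends to zero for fixed $M$. The second is $O(\sqrt{V_M-V_\infty})$ uniformly in $N$. Letting $M\to\infty$ finishes the proof. □

*Uniqueness.* Let $\mathcal L$ generate any Gibbs sampler. Since $\lambda f=(\lambda-L_\Lambda)u_\Lambda$ and $u_\Lambda$ is local,
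$$\lambda(\lambda-\mathcal L)^{-1}f-u_\Lambda=(\lambda-\mathcal L)^{-1}(L-L_\Lambda)u_\Lambda .$$
The operator $\lambda(\lambda-\mathcal L)^{-1}$ contracts $L^1(P)$. By Lemma 3 it therefore maps $f$ to $\lim u_\Lambda$. So all Gibbs samplers have the same resolvent, and they coincide.

*Faithfulness.* Fix $\Lambda$ and let $u=u_\Lambda$ be associated with $f_0$. For $\Lambda+i\subset[1,n]$, let $u^i$ be its shift by $i$, so that $f_i=u^i-\lambda^{-1}L_{\Lambda+i}u^i$. Let $\hat L_r$ be defined like $L_{[1,n]}$, with the weights $\hat\gamma_{r,l}$.

Given the run so far, the expected increment of $u^i(\boldsymbol Z^r)$ is $\hat L_ru^i(\boldsymbol Z^r)/n$. Also $\Pr(\tau>r)=(n/\lambda)\Pr(\tau=r)$. Summing the increments gives
$$\mathbb E[f_i(\boldsymbol Z^\tau)|\boldsymbol X_n]-u^i(\boldsymbol X_n)=\lambda^{-1}\,\mathbb E\big[(\hat L_\tau-L_{\Lambda+i})u^i(\boldsymbol Z^\tau)\,\big|\,\boldsymbol X_n\big].\tag{6}$$

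We bound the expected absolute value of the integrand, averaged over $i$. The integrand is bounded by $2|\Lambda|$ and $\tau/n$ is tight, so Definition 3 applies at time $\tau$.

Replace each $\hat\gamma_{\tau,l}$ by $\gamma_l^{[l-k,l+k]}$. By (b), the resulting error vanishes as $n\to\infty$ and then $k\to\infty$. What remains is a fixed local function of $\boldsymbol Z^\tau$ around $i$. By (a), its averaged expectation converges to its expectation under $P$. As $k\to\infty$, this tends to $\|(L-L_\Lambda)u\|_1$.

Finally, (3) gives $\|u^i-u_{n,i}\|^2\le V_\Lambda-V_\infty$. The upper limit in (4) is thus at most
$$\|(L-L_\Lambda)u_\Lambda\|_1+\sqrt{V_\Lambda-V_\infty}.$$
Lemma 3 makes this arbitrarily small. □

## Appendix C. Proof of Theorem 2(ii)

Take the process of Section V, with $1-\log_b4\ge\alpha$. It is stationary by construction.

**Ergodicity.** Consider two windows of length $\ell$. Except with probability $2\ell(4/b)^j$, all their sites are idle or serve levels at most $j$. In that case the windows are independent given $\theta$, once they are more than $b^{j+1}$ apart. Ergodicity therefore follows from that of the map $\theta\mapsto\theta+1$.

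**The entropy gap.** Any $2b^j$ consecutive symbols $c_i$ determine $\theta$ modulo $b^j$. Indeed, by induction we know which addresses are divisible by $b^{j-1}$. Among them, any address with $c_i\equiv j\pmod2$ is divisible by $b^j$, and the window contains such an address. In particular, $\theta$ is a function of $\boldsymbol X_{\ne i}$ for every $i$.

Given all labels outside the subtree of a vertex, the law of its display depends only on the display of its parent. This holds because a sign or offset shown alone is uniform, and both are shown only when the parent shows its sign. The displays thus form a Markov chain indexed by the tree. Hence the conditional law of a flag given all other flags depends only on the other flags of its vertex and those of its parent and children.

Now let $k\ge2b^{j+1}$. Suppose that one of the lowest $j$ digits of $\theta$ is at least $4$, an event that can be read from $c_1,\dots,c_k$. Then $c_0$ and the role of site $0$ are known, and the site is idle or serves a level at most $j$. All the relevant flags are stored in $[-k,k]$, so $\gamma_0=\gamma_0^{[-k,k]}$ on this event. Therefore $\varepsilon_k\le(4/b)^j\log4$, which gives $\varepsilon_k=O(k^{-1+\log_b4})$.

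**Replacements conserve signs.** Let $w_j$ be the vertex of level $j$ containing site $0$. Put $\sigma=\sigma_{w_1}$ and $\pi_j=\pi_{w_j}$.

A replacement using $\gamma_i$ changes at most one flag and leads to a permitted configuration. If a flag changes, its vertex shows both sign and offset either before or after the change. Its parent then shows its own sign, consistently with these two values. So the decoded sign of that vertex does not change, and neither does any other. Consequently,
$$\sigma\text{ is a function of }\boldsymbol X_{\ne i}\text{, for every }i.\tag{7}$$

Thus $\sigma$ has zero energy. The next lemma shows that its local approximations do not have small energy.

**Lemma 4.** *There is $C=C(b)$ such that $(\mathbb E[g\sigma])^2\le C\,\mathcal E(g)$ for all local $g$.*

*Proof.* Since $\theta$ is a function of each $\boldsymbol X_{\ne i}$, it suffices to prove the bound conditionally on $\theta$ and then average. Below, $C$ denotes constants that depend only on $b$. Put
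$$G=\mathbb E[g\sigma\mid\text{flags}],\qquad \varphi=\mathbb E[G\mid\pi_1,\pi_2,\dots].$$
Let $\partial_j\varphi$ be the value of $\varphi$ at $\pi_j=1$ minus its value at $\pi_j=0$. Set
$$D_j=\mathbb E(\partial_j\varphi)^2,\qquad D_j'=\mathbb E\big[(\partial_j\varphi)^2\,\mathbf 1\{\pi_{j+1}=0\}\big].$$

*Step 1: $\varphi$ vanishes when enough ancestors are parked.* Almost surely the intervals $w_j$ exhaust $\mathbb Z$. Choose $M$ so that $g$ depends only on sites in $w_M$. A flag of level above $M$ has only a proper subset of its sites in $w_M$, so those bits are fair and independent of the labels. Hence $\mathbb E[g\mid\text{labels}]$ depends only on the displays of $w_M$ and its descendants. It follows that $\varphi$ depends only on $\pi_1,\dots,\pi_{M+1}$.

Suppose that $\pi_1=\dots=\pi_M=1$. Reverse the signs of $w_{M+1}$, of $w_M$, and of every descendant whose whole path up to $w_M$ is parked. This preserves the law of the labels. No display in the subtree of $w_M$ changes, because an unparked child of a parked vertex shows no offset. But $\sigma$ is reversed, so $\varphi=0$ on this event.

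Conditioning on $\pi_1=1,\dots,\pi_M=1$ one at a time, and using Cauchy–Schwarz twice, we obtain
$$|\mathbb E\varphi|\le\sum_{j\le M}\big|\mathbb E[\partial_j\varphi\mid\pi_1=\dots=\pi_{j-1}=1]\big|\le\sum_{j\ge1}\sqrt{2^jD_j}\le\Big(\sum_{j\ge1}4^jD_j\Big)^{1/2}.\tag{8}$$

*Step 2: reduction to an unparked parent.* We have the identity
$$\partial_j\varphi|_{\pi_{j+1}=1}=\partial_j\varphi|_{\pi_{j+1}=0}+\partial_{j+1}\varphi|_{\pi_j=1}-\partial_{j+1}\varphi|_{\pi_j=0}.$$
Squaring it gives $D_j\le4D_j'+3D_{j+1}$. Multiply by $4^j$ and sum. Only finitely many terms are nonzero, so
$$\sum_j4^jD_j\le16\sum_j4^jD_j'.\tag{9}$$

*Step 3: from parking to flags.* For a flag $l$, let $h_l$ be the conditional expectation of $G$ given the other flags, and let $\bar e_l=\|G-h_l\|^2$. Let $\mathcal F_j$ be the set of flags of $w_j$ and its children.

Let $\mathcal B_j$ be generated by all labels except $\pi_j$ and the bits $\eta$ of $w_j$ and its children. At most $b+2$ bits are excluded, and they affect only the flags in $\mathcal F_j$. Since $\pi_j$ is independent of $\mathcal B_j$,
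$$\partial_j\varphi=2\,\mathbb E\big[(G-\mathbb E[G|\mathcal B_j])(2\pi_j-1)\,\big|\,(\pi_s)_{s\ne j}\big].$$
Hence $D_j'\le4\,\mathbb E[\mathrm{Var}(G|\mathcal B_j)\,\mathbf 1\{\pi_{j+1}=0\}]$.

Given $\mathcal B_j$, each possible flag configuration has probability at least $2^{-b-2}$. If $\pi_{j+1}=0$, these configurations are connected by changes of single flags. To see this, first hide the offsets of the unparked children. Then move $w_j$ between "sign only", "both" and "offset only".

If two configurations differ only in flag $l$, then $h_l$ agrees on them. The squared difference of $G$ between them is therefore at most twice the sum of the two values of $(G-h_l)^2$. Summing along paths in this graph of bounded size gives
$$D_j'\le C\sum_{l\in\mathcal F_j}\bar e_l.\tag{10}$$

*Step 4: from flags to sites.* Let site $i$ serve flag $l$. The law of $\boldsymbol X_{\ne i}$ given the flags does not depend on flag $l$. By (7), $\mathbb E[\sigma\Gamma_ig\mid\text{flags}]$ is then a function of the other flags. Hence
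$$\bar e_l\le\|\sigma g-\sigma\Gamma_ig\|^2=e_i(g).$$
A flag in $\mathcal F_j$ is served by at least $4^{j-1}$ sites, and each flag belongs to at most two of the sets $\mathcal F_j$. So (10) yields $\sum_j4^jD_j'\le C\,\mathcal E(g)$. Combine this with (8), (9) and $\mathbb E\varphi=\mathbb E[g\sigma]$. □

**The second sampler.** Let $K_\Lambda=\sum_{i\in\Lambda}(\Gamma_i-I)$, acting on all of $L^2(P)$. The function $\lambda(\lambda-K_\Lambda)^{-1}f$ minimizes $\lambda\|g-f\|^2+\sum_{i\in\Lambda}e_i(g)$. These functionals increase with $\Lambda$, and their minima are at most $\lambda\|f\|^2$.

The argument for (3), with the two intervals exchanged, shows that the minimizers converge. As in Theorem 1, $e^{tK_\Lambda}$ then converges strongly to a reversible Gibbs sampler $S_t$. By (7), $S_t\sigma=\sigma$.

Suppose that $T_t=S_t$ for all $t$. Take $\lambda=1$ and a local $f$ with $\|f-\sigma\|\le\delta$. Then $u_\Lambda$ converges to $\int_0^\infty e^{-t}T_tf\,dt$, which is within $\delta$ of $\sigma$. For large $\Lambda$ we get $\mathbb E[u_\Lambda\sigma]\ge1-2\delta$ and
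$$\mathcal E(u_\Lambda)\le\mathcal E_\Lambda(u_\Lambda)=\langle u_\Lambda,f-u_\Lambda\rangle\le3\delta(1+2\delta).$$
For small $\delta$ this contradicts Lemma 4. The two samplers are therefore different.

**The scheme.** Extend $\boldsymbol X_n$ to an infinite sequence by an auxiliary draw from $P(\cdot|\boldsymbol X_n)$. Make replacements in $[1,n]$ using the distributions $\gamma_i$. The extended sequence has law $P$ at every step. So Definition 3(a) holds exactly, and (b) holds by martingale convergence.

Both samplers commute with shifts, so $S_tf_0\ne T_tf_0$ for some $t$ and some word indicator $f$. Let $R=\lfloor tn\rfloor$. By the comparison in the proof of Lemma 2,
$$\mathbb E[f_i(\boldsymbol Z^R)|\boldsymbol X_n]=\mathbb E[e^{tK_{[1,n]}}f_i|\boldsymbol X_n]+o(1).$$
When $i$ and $n-i$ tend to infinity, this is within $o(1)$ of $S_tf_i$ in $L^2(P)$. The same quantity for the ideal bootstrap is within $o(1)$ of $T_tf_i$. The lower limit of the error in Definition 2 is thus at least $\|S_tf_0-T_tf_0\|_1>0$. □

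## Appendix D. Proof of Theorem 3

We verify (4). Fix $m$, $f$ and $\lambda$, let $n$ be large, and fix a position $0\le s\le k-m$ within a tile. Let $\boldsymbol W_1,\dots,\boldsymbol W_B$ be the tiles of the data and $\hat\mu$ their empirical distribution. By stationarity, $\mathbb E\hat\mu$ is the law of $\boldsymbol X_{1:k}$. Also
$$|\hat\mu-\tilde\mu|\le\zeta:=2|A|^kn^{2/3}/B=O(kn^{-1/12}).$$

Define $\tilde\Gamma_l$, $\tilde L$, $\tilde J$ and $\tilde u$ on $A^k$ as in Appendix A, using the measure $\tilde\mu$ and the function $f_s$. Given the data, each tile evolves with transition operator $I+\tilde L/n$. So for $i_v=(v-1)k+s$,
$$U_v:=\mathbb E[f_{i_v}(\boldsymbol Z^\tau)|\boldsymbol X_n]=\tilde u(\boldsymbol W_v).$$
We regard $U_v$ as a function of the entire sample. The plan is to show that it nearly minimizes the functional $J^v=J_{[1,n]}$ associated with $f_{i_v}$.

**Stability.** Changing one data symbol changes at most two counts, each by one. Every conditional distribution of one coordinate under $\tilde\mu$ then moves by at most $4n^{-2/3}$ in $\ell^1$. By the resolvent identity, $\tilde u$ moves by at most $4kn^{-2/3}$ in the supremum norm. So each of the functions $\tilde u$ and $\tilde\Gamma_l\tilde u$ moves by at most $\Delta=8kn^{-2/3}\le1$.

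We now bound $e_i^{[1,n]}(U_v)$ through (1). If $i$ lies outside tile $v$, take for $h$ the value of $U_v$ recomputed with $X_i$ set to a fixed letter. This gives $e_i^{[1,n]}(U_v)\le\Delta^2$.

If $i$ is the $l$th site of tile $v$, take for $h$ the value of $\tilde\Gamma_l\tilde u(\boldsymbol W_v)$ recomputed in the same way. The function $\tilde\Gamma_l\tilde u$ ignores coordinate $l$ of its argument, so
$$e_i^{[1,n]}(U_v)\le\mathbb E\big[(\tilde u-\tilde\Gamma_l\tilde u)^2(\boldsymbol W_v)\big]+3\Delta .$$
Summing over sites and averaging over tiles,
$$\frac1B\sum_vJ^v(U_v)\le\mathbb E\int\Big[\lambda(\tilde u-f_s)^2+\sum_{l=1}^k(\tilde u-\tilde\Gamma_l\tilde u)^2\Big]d\hat\mu+3k\Delta+n\Delta^2.\tag{11}$$

**Comparison with the true tile distribution.** The integrand in (11) lies in $[0,\lambda+k]$, so the integral is at most $\tilde J(\tilde u)+(\lambda+k)\zeta$.

Let $u$ and $V_{k,s}$ be the minimizer and the minimum of $J_{[1,k]}$ for $f_s$ under $P$. By the minimality of $\tilde u$, and by (1) applied to $\tilde\mu$,
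$$\tilde J(\tilde u)\le\tilde J(u)\le\int\Big[\lambda(u-f_s)^2+\sum_{l=1}^k\big(u-\Gamma_l^{[1,k]}u\big)^2\Big]d\tilde\mu .$$
This integrand does not depend on the data. Replace $\tilde\mu$ by $\hat\mu$ and take expectations, to get $\mathbb E\tilde J(\tilde u)\le V_{k,s}+(\lambda+k)\zeta$.

**Conclusion.** By (2), $J^v(U_v)\ge V_\infty+\lambda\|U_v-u_{n,i_v}\|^2$. Hence
$$\frac\lambda B\sum_{v=1}^B\|U_v-u_{n,i_v}\|^2\le V_{k,s}-V_\infty+2(\lambda+k)\zeta+3k\Delta+n\Delta^2.\tag{12}$$
The last three terms are $O(n^{-1/12}\log^2n)$, uniformly in $P$.

By stationarity, $V_{k,s}$ equals the minimum $V_{[1-s,k-s]}$ for $f_0$. It is at most $\lambda$, and it tends to $V_\infty$ when $s$ and $k-s$ tend to infinity. So the average of (12) over $s$ tends to zero. The windows not contained in a tile form a fraction $O(m/k+k/n)$ of all windows. This proves (4), and Lemma 2 completes the proof. □
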